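# Rank Centrality: A Square-Root Law for the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank Centrality scores items by the stationary distribution of a random walk that moves from losers to winners. Its known guarantees deteriorate with the spectral gap $\xi$ of the comparison graph, although the Cramér–Rao bound is governed by effective resistances. We ask whether the gap is an artifact of the proofs or a property of the algorithm.

It is a property of the algorithm, and the right power is the square root. Under the Bradley–Terry–Luce model with bounded dynamic range, $k\gg \log n/(d\sqrt\xi)$ comparisons per pair give uniformly accurate scores on every graph with $n$ items and minimum degree $d$. Earlier guarantees scale as $\xi^{-2}$ or $\xi^{-1}$. When $d\sqrt\xi$ is small, our threshold is sharp up to constants, even among graphs of bounded resistance on which maximum likelihood needs only $k\gg\log n$.

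The cause is a bias that accumulates along the graph, even when comparisons are fair coin flips. A schedule can therefore make Rank Centrality place almost every weak item above almost every strong one while maximum likelihood remains accurate. With equal scores on a vertex-transitive graph, the bias vanishes and no gap is needed.

## 1. Introduction

Comparison data are often local. Players meet opponents from their own region, and shoppers compare products from one shelf. The comparison graph then mixes slowly, but it may still carry a great deal of information, because distant items can be joined by many disjoint paths.

Negahban, Oh and Shah (2017) introduced Rank Centrality and proved it accurate once the number of comparisons is of order $\xi^{-2}\log n$ per item, up to degree imbalance. They read this as a role for the mixing time. In their experiments on random graphs, the algorithm could not be told apart from the maximum likelihood estimator (MLE) or from the Cramér–Rao bound. That bound is governed by effective resistances, which can stay bounded as $\xi\to0$. The two observations suggest different things about slowly mixing graphs.

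We therefore ask (a) whether Rank Centrality needs a spectral gap when the data do not, (b) how large a gap it needs, and (c) whether the schedule alone can determine its ranking. This paper answers all three questions.

**Related work.** On Erdős–Rényi graphs, Chen et al. (2019) proved optimal entrywise rates for Rank Centrality. Chen, Gao and Zhang (2022) showed that it loses a constant factor to the MLE there. Lee, Makur and Singh (2026) treat semi-random graphs.

The strongest general guarantee we know for Rank Centrality is due to Yang and Ma (2026). Suppose there are $k$ comparisons per pair, the dynamic range is $b$, and the algebraic connectivity is $\lambda$. They obtain entrywise error $O(b\log^{3/2}n/\sqrt{k\lambda})$ when $k\lambda\ge Cb^2\log n$. On a $d$-regular graph, $\lambda$ is $d$ times the one-sided spectral gap. They leave pair-specific bounds open. Their theorem also allows unequal numbers of comparisons, which we do not treat.

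Hendrickx, Olshevsky and Saligrama (2019) showed that resistance governs the minimax error for large $k$. Chen (2023) and Han, Luo and Xu (2026) prove resistance bounds for the MLE, the latter with remainder $\log^2n/(k\lambda)$. Chen (2023) also argues that the spectral method can fail when the dynamic range is exponentially large. We know of no earlier polynomial separation between Rank Centrality and the MLE at bounded dynamic range.

**Our contributions.** Let $d$ be the minimum degree and put $\Gamma=\sqrt{d\lambda}\ge d\sqrt\xi$. For bounded $b$ and $k\Gamma\ge C\log n$, we show that Rank Centrality estimates each log-ratio of scores within
$$O\Big(\sqrt{R_{xy}\log n/k}+\log n/(k\Gamma)\Big),$$
where $R_{xy}$ is the effective resistance. We construct graphs on which the second term is attained, logarithm included, while the MLE is accurate. For fair coin flips we compute the leading constant of the bias on an explicit schedule.

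Our analysis does not compare the empirical chain with its mean in a matrix norm. We reveal the comparisons gradually and control the effect of each one on the current, non-reversible chain. This works because the two rates on an edge always sum to one. While the stationary distribution stays flat, the Dirichlet form is therefore comparable to that of the graph, however noisy the rates are.

Several ingredients have precedents. Thiede, Van Koten and Weare (2015) bound the entrywise sensitivity of stationary distributions. Our Lemma 1 is a resistance analogue of a hitting-time bound of Oliveira and Peres (2019). Lemma 3 is related to $\ell_1$ bounds for electrical flows (Kelner and Maymounkov 2009; Florescu et al. 2024; Gurel-Gurevich, Nachmias and Sachdeva 2026). It uses the known idea of bounding heat-kernel gradients by entropy, as in Benjamini et al. (2015). That centered disorder can create a net drift is known for random walks in random environments (Bolthausen, Sznitman and Zeitouni 2003).

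**Organization.** Section 2 fixes the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

**Notation.** The constants $c,C>0$ may change between lines and are absolute unless stated otherwise. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_x$ is the indicator vector of $x$. Edges are oriented arbitrarily. For $e=(i,j)$ we write $\nabla_ef=f_i-f_j$ and $\langle f\rangle_e=(f_i+f_j)/2$. We put $\mathcal E(f)=\sum_e(\nabla_ef)^2$.

## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Comparisons.** Let $G=([n],E)$ be a connected simple graph with $n\ge2$. Item $i$ has a score $w_i>0$, and $b=\max_{i,j}w_i/w_j$. Each pair in $E$ is compared $k$ times. Under the Bradley–Terry–Luce (BTL) model, $j$ beats $i$ with probability $p_{ij}=w_j/(w_i+w_j)$, independently across comparisons. Let $A_{ij}$ be the fraction of these comparisons won by $j$, so that $A_{ij}+A_{ji}=1$.

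**Error.** For a positive vector $\hat w$, put
$$U_{xy}(\hat w)=\log\frac{\hat w_x}{\hat w_y}-\log\frac{w_x}{w_y},\qquad \operatorname{err}(\hat w)=\max_{x,y}U_{xy}(\hat w).$$
If $\hat w$ and $w$ both sum to one, then $\|\hat w-w\|/\|w\|\le e^{\operatorname{err}(\hat w)}-1$. So $\operatorname{err}$ controls the metric of Negahban, Oh and Shah.

**Graph parameters.** Let $B$ be the adjacency matrix, $D=\operatorname{diag}(d_i)$ the degree matrix, and $d=\min_id_i$. The spectral gap is
$$\xi=1-\max\{\lambda_2(D^{-1}B),-\lambda_n(D^{-1}B)\},$$
with eigenvalues in decreasing order. Let $\lambda$ be the second smallest eigenvalue of $D-B$, and set
$$\Gamma=\sqrt{d\lambda}.$$
The effective resistance is $R_{xy}=\max_f(f_x-f_y)^2/\mathcal E(f)$. We write $R_e$ for its value across an edge and $R_{\max}$ for its maximum over all pairs. We use the standard facts
$$\max\{d\xi,n^{-2}\}\le\lambda\le2d,\qquad R_{\max}\ge1/d,\qquad R_e\le1,\qquad \sum_eR_e=n-1.$$
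In particular, $\Gamma\ge d\sqrt\xi$ and $\lambda/\sqrt2\le\Gamma\le\sqrt2\,d$.

### 2.2. Rank Centrality

Rank Centrality outputs the stationary distribution $\pi$ of the chain that moves from $i$ to a neighbor $j$ with probability $A_{ij}/d_{\max}$ and otherwise stays put. Equivalently, $\pi$ is stationary for the continuous-time chain with rates $A_{ij}$, and we use this form.

We write $\hat w^{\rm ML}$ for the unregularized MLE. Each conclusion below includes the assertion that the estimators it mentions are positive and unique up to scale.

## 3. Main Results

We give two upper bounds and then two constructions on which the algorithm fails.

### 3.1. Rank Centrality: Error bound for general graphs

**Theorem 1.** *There are absolute constants $c,C$ with the following property. If*
$$\beta:=\frac{b^2\log(bn)}{k\Gamma}\le c,$$
*then with probability at least $1-n^{-10}$, for all items $x,y$,*
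$$|U_{xy}(\pi)|\le C\Big(b\sqrt{\frac{R_{xy}\log n}{k}}+\beta\Big).$$
*On this event,*
$$\operatorname{err}(\pi)\le C\sqrt\beta\le Cb\sqrt{\frac{\log(bn)}{kd\sqrt\xi}}.$$

### 3.2. Rank Centrality: Error bound for symmetric graphs

**Theorem 2.** *Suppose that $G$ is vertex-transitive, all scores are equal, and $k\ge CR_{\max}\log n$. Then with probability at least $1-n^{-10}$,*
$$\operatorname{err}(\pi)\le C\sqrt{R_{\max}\log n/k}.$$

**Remarks.** First, Theorem 1 involves no ratio of degrees, and it allows $k=1$. Since $\Gamma\ge\lambda/\sqrt2$, for bounded $b$ it applies whenever the bound of Yang and Ma does in our model, up to constants. On a grid of side $s$ in fixed dimension, Negahban, Oh and Shah need $k\gg s^4\log n$ for vanishing error, and Yang and Ma need $k\gg s^2\log^3n$. Theorem 1 needs $k\gg s\log n$.

Second, the Cramér–Rao bound for $\log(w_x/w_y)$ is a variance of at least $4R_{xy}/k$. The first term in Theorem 1 matches the corresponding standard deviation up to a factor $Cb\sqrt{\log n}$.

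Third, Theorem 2 needs only $k\gg\log^2n$ on the two-dimensional torus, and $k\gg\log n$ on tori of higher dimension.

### 3.3. Matching lower bound

**Theorem 3.** *Fix $b>1$, and let $c,C$ depend only on $b$. For all integers $d\ge2$ and $\ell\ge1$, there are arbitrarily large graphs with minimum degree $d$ and*
$$R_{\max}\le5,\qquad \Gamma\ge d\sqrt\xi\ge c/\ell,$$
*together with scores of dynamic range $b$, for which the following holds. If $C\log n\le k\le c\ell^2\log n$, then with probability at least $1-C/\log n$,*
$$\operatorname{err}(\pi)\ge\frac{c\,\ell\log n}{k},\qquad \operatorname{err}(\hat w^{\rm ML})\le C\sqrt{\frac{\log n}{k}}.$$
*The number of items can be taken polynomial in $d\ell$.*

For large $\ell$, both the hypothesis of Theorem 1 and its second term are thus sharp up to factors depending on $b$. Beyond the stated range of $k$, the second term is $O(\sqrt{\log n/k})$ on these graphs.

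### 3.4. Rank Centrality and the MLE: A schedule that dictates the ranking

**Theorem 4.** *Fix $b\ge1$, and let $C$ depend only on $b$. There are numbers $\gamma_k\sim 8/(75k^2)$ with the following property. For every even $L$ there is a graph on $n=4L^2+L+1$ items with $R_{\max}\le3$. It has one item at position $0$ and $4L+1$ items at each position $1,\dots,L$. Give score $1$ to the items with $\operatorname{pos}(x)\le L/2$ and score $b$ to the others. If $k\ge C\log n$, then with probability at least $1-C/\log n$,*
$$\max_{x,y}\big|U_{xy}(\pi)-\gamma_k(\operatorname{pos}(y)-\operatorname{pos}(x))\big|\le C\sqrt{\frac{\log n}k},\qquad \operatorname{err}(\hat w^{\rm ML})\le C\sqrt{\frac{\log n}k}.$$

### 3.5. Discussion of Results

Take $\log n\ll k\ll n^{1/4}$ in Theorem 4. The MLE is then uniformly consistent. However, $L\gamma_k\to\infty$, so Rank Centrality orders all but a vanishing fraction of pairs by position, with early positions on top. It puts almost all its mass on $o(n)$ items, so its relative Euclidean error diverges.

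For $b=1$, every comparison is a fair coin flip, and whoever assigns the positions chooses the ranking. For $b>1$, almost every weak item is placed above almost every strong one. Theorem 2 shows that a vertex-transitive schedule creates no such bias among equal items.

## 4. Proofs

We first prove the upper bounds, which share one argument. We then analyze the family of graphs behind Theorems 3 and 4.

### 4.1. Proof of Theorem 1: General graphs

An *environment* $q$ assigns rates $q_{ij},q_{ji}\ge0$ with $q_{ij}+q_{ji}=1$ to each edge. Let $Q$ be its generator. If $q$ is irreducible with stationary distribution $\pi$, put $m=\pi/\min_i\pi_i$ and $K=\max_im_i$. We need three deterministic lemmas.

**Lemma 1.** $R_{\max}\le C/\Gamma$.

**Lemma 2.** *Let $q$ be irreducible. For each edge $e=(i,j)$ there are numbers $\alpha_x(e)$ with the following property. Form a new environment by adding $\delta$ to $q_{ij}$ and subtracting it from $q_{ji}$. If $|\delta\alpha_x(e)|<1$ for all $x$, the new environment is irreducible, and its stationary distribution is proportional to $\pi_x(1+\delta\alpha_x(e))$. Moreover,*
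$$|\alpha_x(e)|\le2\max(m_i,m_j)R_e,\qquad \sum_e(\alpha_x(e)-\alpha_y(e))^2\le16K^2R_{xy}.$$

**Lemma 3.** *For every irreducible $q$ and all $x,y$,*
$$\sum_{e=(i,j)}\frac{m_im_j}{(m_i+m_j)^2}\,|\alpha_x(e)-\alpha_y(e)|\,\big(|\alpha_x(e)|+|\alpha_y(e)|\big)\le\frac{CK^2\log(Kn)}{\Gamma}.$$

We also use the following consequence of Theorem 2 of Boucheron et al. (2005).

**Lemma 4.** *Let $F$ be a bounded function of independent variables $X=(X_\nu)$. Put $V(X)=\sum_\nu\sup_{X'}(F(X)-F(X'))_+^2$, where in the $\nu$th term $X'$ differs from $X$ only in coordinate $\nu$. Then for real $r\ge2$,*
$$\|(F-\mathbb EF)_+\|_{L^r}\le\sqrt{3r\|V\|_{L^{r/2}}}.$$

*Proof of Theorem 1.* Put $\eta=b^2R_{\max}/k$. By Lemma 1, $\eta\log(bn)\le C\beta$, which we may take as small as we like.

Index the $k|E|$ comparisons by $\nu$. If $\nu$ lies on the edge $(i,j)$, let $p_\nu=p_{ij}$, and let $Y_\nu$ indicate that $j$ wins. A vector $X\in[0,1]^{k|E|}$ defines an environment, in which $q_{ij}$ is the average of the $k$ coordinates on $(i,j)$.

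Under $\mathbb P_t$, let $X_\nu$ equal $Y_\nu$ with probability $t$ and $p_\nu$ otherwise, independently over $\nu$. At $t=0$ the stationary distribution is proportional to $w$, by detailed balance. At $t=1$ it is the output of Rank Centrality.

Write $U_{xy}(X)$ for the errors of the stationary distribution, and let $\Phi=\max_{x,y}U_{xy}$. Set $\Phi=\infty$ if the environment is reducible. Define
$$F_{xy}=\min\{1,\max\{U_{xy},\,2\Phi-1\}\},\qquad \mathcal G=\{\Phi\le1/4\},\qquad \rho(t)=\mathbb P_t(\mathcal G^c),$$
with $F_{xy}=1$ when $\Phi=\infty$. Then $|F_{xy}|\le1$. Also $F_{xy}=U_{xy}$ when $\Phi\le1/3$, and $F_{xy}=1$ when $\Phi\ge1$.

*Step 1: Concentration.* Suppose $\Phi(X)\le2$. Then $K\le8b$, and Lemma 2 gives $|\alpha_x(e)|/k\le C\eta\le1/100$. Changing one coordinate on $e$ changes $q_{ij}$ by some $\delta$ with $|\delta|\le1/k$. It therefore changes $U_{xy}$ by
$$\psi(\delta)=\log(1+\delta\alpha_x)-\log(1+\delta\alpha_y).$$
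On this range of $\delta$,
$$|\psi|\le\frac{2|\alpha_x-\alpha_y|}{k}\le\frac1{25},\qquad |\psi''|\le2|\alpha_x-\alpha_y|(|\alpha_x|+|\alpha_y|).\tag{1}$$
In particular, $\Phi$ changes by at most $1/25$.

We now bound $V$ for $F=F_{xy}$ in three cases.

- If $X\in\mathcal G$, then $F_{xy}=U_{xy}$ at $X$ and at every $X'$. So (1) and Lemma 2 give $V\le Cb^2R_{xy}/k$.
- If $\Phi(X)\le2$, choose the function among $U_{xy}$ and all the $2U_{x'y'}-1$ that is largest at $X$. The decrease of $F_{xy}$ is at most the change in this one function. So $V\le C\eta$.
- If $\Phi(X)>2$, then every $X'$ has $\Phi(X')>1$, by (1) applied at $X'$. So $V=0$.

Hence
$$V\le Cb^2R_{xy}/k+C\eta\,\mathbf 1_{\mathcal G^c}\le C\eta.\tag{2}$$
Apply Lemma 4 with $r=c_1/\eta$, for a small absolute constant $c_1$. Markov's inequality gives, for every $t$,
$$\mathbb P_t(F_{xy}>\mathbb E_tF_{xy}+1/8)\le e^{-c_1/\eta}.\tag{3}$$
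Set $\rho_*=2n^2e^{-c_1/\eta}$. Since $k|E|\le b^2n^3/\eta$ and $\eta\log(bn)$ is small,
$$\rho_*\le e^{-c_1/(2\eta)}\le n^{-11},\qquad k|E|\rho_*\le\eta.\tag{4}$$

*Step 2: The mean.* Let $Y'$ be an independent copy of $Y$. Differentiating the product measure gives
$$\frac{d}{dt}\mathbb E_tF_{xy}=\mathbb E_t\sum_\nu\big[\mathbb E_{Y'}F_{xy}(X;X_\nu\leftarrow Y'_\nu)-F_{xy}(X;X_\nu\leftarrow p_\nu)\big],$$
where the arrow denotes replacement of one coordinate.

For $X\in\mathcal G$, the $\nu$th term equals $\mathbb E_{Y'}\psi((Y_\nu'-X_\nu)/k)-\psi((p_\nu-X_\nu)/k)$. Here all the $\alpha$'s are evaluated at the same environment $X$. By Taylor's theorem, the term is at most $p_\nu(1-p_\nu)\sup|\psi''|/(2k^2)$. On $\mathcal G$ we also have
$$p_\nu(1-p_\nu)\le\frac{Cm_im_j}{(m_i+m_j)^2}.$$
So (1) and Lemma 3 bound the sum by $C\beta$. Off $\mathcal G$, the sum is at most $2k|E|$.

Since $\mathbb E_0F_{xy}=0$, it follows from (4) that
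$$\mathbb E_tF_{xy}\le C\beta+2\eta\le1/8\quad\text{whenever }\rho\le\rho_*\text{ on }[0,t].\tag{5}$$

*Step 3: Continuity.* The function $\rho$ is a polynomial with $\rho(0)=0$. Suppose that it first reaches $\rho_*$ at some $t\le1$. Off $\mathcal G$, some $F_{xy}$ exceeds $1/4$. Then (3) and (5) give $\rho(t)\le n^2e^{-c_1/\eta}<\rho_*$, a contradiction. Thus $\rho(1)<\rho_*$, and (5) holds at $t=1$.

*Step 4: Individual pairs.* Take $t=1$ and $r=13\log n$. By (2) and (4),
$$\|V\|_{L^{r/2}}\le\frac{Cb^2R_{xy}}k+C\eta e^{-c_1/(\eta r)}\le\frac{Cb^2R_{xy}}k+C\eta^2r.$$
Lemma 4 and Markov's inequality give, with probability at least $1-n^{-13}$,
$$F_{xy}\le\mathbb E_1F_{xy}+Cb\sqrt{R_{xy}\log n/k}+C\eta\log n.\tag{6}$$
Intersect these events over all ordered pairs, and with $\mathcal G$. Since $U_{yx}=-U_{xy}$, the first claim follows from (5) and (6). The second then follows from Lemma 1. ∎

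#### 4.1.1. Proof of Lemma 1

Write $R=R_{\max}=R_{xy}$. Choose $f$ of mean zero with $\mathcal E(f)=f_x-f_y=R$. Replacing $(f,x)$ by $(-f,y)$ if necessary, assume $f_x\ge R/2$.

The set $S=\{f>R/4\}$ is a proper subset of $[n]$. Since $\|f\|^2\le R/\lambda$, we have $|S|\le16/(\lambda R)$. The function $g=(f-R/4)_+$ vanishes off $S$, and satisfies $g_x\ge R/4$ and $\mathcal E(g)\le R$.

If $|S|\le d/2$, then $x$ has at least $d/2$ neighbors outside $S$. Hence $(d/2)(R/4)^2\le R$, so $R\le32/d\le C/\Gamma$.

Otherwise, take a shortest path $x=x_0,\dots,x_t$ from $x$ to $S^c$. Cauchy–Schwarz along it gives $(R/4)^2\le tR$. The vertices $x_0,x_3,\dots$ of index at most $t-2$ have disjoint neighborhoods inside $S$. So $t\le1+3|S|/d\le5|S|/d$. Therefore $R\le16t\le1280/(d\lambda R)$. ∎

#### 4.1.2. Proof of Lemma 2

Put $m_e=\min(m_i,m_j)$ and $\mathcal E_m(f)=\sum_em_e(\nabla_ef)^2$. Invariance of $m$ and the identity $q_{ij}+q_{ji}=1$ give
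$$\sum_im_if_i(-Qf)_i=\frac12\sum_{i\ne j}m_iq_{ij}(f_i-f_j)^2\ge\frac12\mathcal E_m(f)\ge\frac12\mathcal E(f).\tag{7}$$
This does not require reversibility.

Let $Z_x$ be the determinant of $-Q$ with row and column $x$ removed. By the Markov chain tree theorem (Anantharam and Tsoucas 1989) and the matrix-tree theorem, $q$ is irreducible exactly when every $Z_x$ is positive, and then $\pi\propto Z$. The inverse of the reduced matrix, extended by zeros, is the Green function $g_x$. Its entry $g_x(z,i)$ is the expected time spent at $i$ before hitting $x$, starting from $z$.

The perturbation adds the rank-one matrix $\delta(\mathbf 1_i+\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^T$ to $-Q$. It therefore multiplies $Z_x$ by $1+\delta\alpha_x(e)$, where
$$\alpha_x(e)=[g_x(i,i)-g_x(j,i)]-[g_x(j,j)-g_x(i,j)].$$
By the strong Markov property, the first bracket lies in $[0,g_j(i,i)]$. Apply (7) to $f=g_j(\cdot,i)$, which vanishes at $j$. This gives $m_if_i\ge\mathcal E(f)/2\ge f_i^2/(2R_e)$, so $g_j(i,i)\le2m_iR_e$. The second bracket is symmetric, and the bound on $|\alpha_x(e)|$ follows.

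Next, let $h$ solve $-Qh=\mathbf 1_x/m_x-\mathbf 1_y/m_y$. A solution exists because the right side has $m$-mean zero. Differentiating $\pi^TQ=0$ in $\delta$ at $0$ gives
$$\dot\pi^T(-Q)=-(\pi_i+\pi_j)(\mathbf 1_i-\mathbf 1_j)^T.$$
Multiplying by $h$, we obtain
$$\alpha_x(e)-\alpha_y(e)=\frac{\dot\pi_x}{\pi_x}-\frac{\dot\pi_y}{\pi_y}=-(m_i+m_j)\nabla_eh.\tag{8}$$
By (7), $\mathcal E(h)/2\le h_x-h_y\le\sqrt{R_{xy}\mathcal E(h)}$. Thus $\mathcal E(h)\le4R_{xy}$, and (8) gives the last claim. ∎

#### 4.1.3. Proof of Lemma 3

We use a Hardy-type inequality, which is proved in the next subsection.

**Lemma 5.** *For every $g\in\mathbb R^n$,*
$$\sum_eR_e^2\langle g^2\rangle_e\le40\big(\|g\|^2/d+R_{\max}^2\,\mathcal E(g)\big).$$

By (8) and the bound on $|\alpha_x|$, the sum in Lemma 3 is at most $4K\sum_em_eR_e|\nabla_eh|$. Put $f^x_t=e^{tQ}\mathbf 1_x/m_x$. We may take $h=\int_0^\infty(f_t^x-f_t^y)\,dt$. It therefore suffices to show, for $f_t=f_t^x$, that
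$$\int_0^\infty\sum_em_eR_e|\nabla_ef_t|\,dt\le\frac{CK\log(Kn)}\Gamma.\tag{9}$$
For $t>0$, the function $f_t$ is positive and $\sum_im_if_t(i)=1$. It converges to the constant $1/M$, where $M=\sum_im_i\le Kn$.

*Entropy.* Let $H(t)=\sum_im_if_i\log f_i$, with $f=f_t$. Invariance of $m$ gives
$$-H'(t)=\sum_{i\ne j}m_iq_{ij}\Big(f_j\log\frac{f_j}{f_i}-f_j+f_i\Big)\ge\sum_{i\ne j}m_iq_{ij}\big(\sqrt{f_j}-\sqrt{f_i}\big)^2\ge\mathcal E_m(\sqrt f).$$
Since $H(0)\le0$ and $H(\infty)=-\log M$,
$$\int_0^\infty\mathcal E_m(\sqrt{f_t})\,dt\le\log(Kn).\tag{10}$$

*Short times.* Put $g=\sqrt{f_t}$. Then $\|g\|^2\le1$ and $|\nabla_ef_t|\le2|\nabla_eg|\langle g^2\rangle_e^{1/2}$. Cauchy–Schwarz and Lemma 5 give
$$\sum_em_eR_e|\nabla_ef_t|\le13\sqrt K\Big(\sqrt{\mathcal E_m(g)/d}+R_{\max}\mathcal E_m(g)\Big).$$
Let $T=6K\log(Kn)/\lambda$. By (10) and Lemma 1, the integral over $[0,T]$ is at most
$$13\sqrt K\Big(\sqrt{T\log(Kn)/d}+R_{\max}\log(Kn)\Big)\le\frac{CK\log(Kn)}\Gamma.$$
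The factor $\sqrt T$ here is the source of the square root of the gap.

*Long times.* Let $v(t)=\sum_im_i(f_t(i)-1/M)^2$. Then $v(0)\le1$, and (7) gives $v'\le-\mathcal E(f_t)\le-\lambda v/K$. Hence $|\nabla_ef_t|\le2e^{-\lambda t/(2K)}$.

Since $\sum_eR_e<n$, the integral over $[T,\infty)$ is at most $4K^2n(Kn)^{-3}/\lambda$. This is at most $4/\Gamma$, because $\Gamma/\lambda=\sqrt{d/\lambda}\le n^{3/2}$. This proves (9). ∎

#### 4.1.4. Proof of Lemma 5

Let $\varphi$ range over a $D$-orthonormal basis of solutions of $(D-B)\varphi=\mu D\varphi$. Then
$$\sum\varphi\varphi^T=D^{-1},\qquad \sum(1-\mu)^2\varphi\varphi^T=D^{-1}BD^{-1}BD^{-1},\qquad R_{xy}=\sum_{\mu>0}\frac{(\varphi_x-\varphi_y)^2}{\mu}.$$
Take diagonal entries in the second identity, and average the third over $y$ with weights proportional to $d_y$. This gives
$$\sum_{\mu\le1/2}\varphi_i^2\le\frac4{d_id},\qquad \sum_{\mu>0}\frac{\varphi_i^2}{\mu}\le R_{\max}.\tag{11}$$
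Let $r_e=\sum_{0<\mu\le1/2}(\nabla_e\varphi)^2/\mu$. The first identity gives $R_e\le2(1/d_i+1/d_j)+r_e$, so
$$R_e^2\le16(d_i^{-2}+d_j^{-2})+2r_e^2.\tag{12}$$

For the first term of (12), use $\langle g^2\rangle_e\le\frac32g_i^2+(\nabla_eg)^2$ at each endpoint. Since $1/d\le R_{\max}$,
$$\sum_e(d_i^{-2}+d_j^{-2})\langle g^2\rangle_e\le\frac{3\|g\|^2}{2d}+2R_{\max}^2\mathcal E(g).$$

For the second term, test the eigenvalue equation against $g^2\varphi$. We have
$$\nabla(g^2\varphi)=\langle g^2\rangle\nabla\varphi+2\langle\varphi\rangle\langle g\rangle\nabla g,\qquad 2|\langle\varphi\rangle\langle g\rangle\nabla g\nabla\varphi|\le\tfrac12\langle g^2\rangle(\nabla\varphi)^2+2\langle\varphi^2\rangle(\nabla g)^2.$$
These yield the usual Caccioppoli inequality
$$\sum_e\langle g^2\rangle_e(\nabla_e\varphi)^2\le2\mu\sum_id_ig_i^2\varphi_i^2+4\sum_e\langle\varphi^2\rangle_e(\nabla_eg)^2.$$
Divide by $\mu$, sum over $0<\mu\le1/2$, and use (11). The result is
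$$\sum_er_e\langle g^2\rangle_e\le8\|g\|^2/d+4R_{\max}\mathcal E(g).$$
Since $r_e\le\min(1,R_{\max})$, it follows that $\sum_er_e^2\langle g^2\rangle_e\le8\|g\|^2/d+4R_{\max}^2\mathcal E(g)$. Substituting both bounds into (12) proves the lemma. ∎

### 4.2. Proof of Theorem 2: Symmetric graphs

Step 1 of the proof of Theorem 1 needs only that $\eta\log(bn)$ is small, which is now the hypothesis. We replace Step 2 by a symmetry argument.

Every $p_\nu$ equals $1/2$. Hence the law of the environment under $\mathbb P_t$ is invariant under automorphisms of $G$, and so is the event $\mathcal G$. Thus $\mathbb E_t[\mathbf 1_{\mathcal G}\log\pi_x]$ does not depend on $x$, and $\mathbb E_tF_{xy}\le\rho(t)$.

This gives $\mathbb E_tF_{xy}\le\eta\le1/8$ whenever $\rho(t)\le\rho_*$, which replaces (5). Steps 3 and 4 are unchanged, and (6) gives $\operatorname{err}(\pi)\le C\sqrt{\eta\log n}$. ∎

### 4.3. Proofs of Theorems 3 and 4: Lower bounds

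Constants in this section may depend on the dynamic range.

Take integers $d\ge2$ and $M_1,\dots,M_L\ge d$ with $\sum_i1/M_i\le1$. A *necklace* has hubs $z_0,\dots,z_L$. Its $i$th *block* joins $s=z_{i-1}$ to $t=z_i$ by $2M_i$ *gadgets*. Each gadget has two new vertices $u,v$ and the four edges
$$su,\quad ut,\quad uv,\quad vt.$$
If $d\ge3$, we also glue a clique on $d+1$ vertices at each $u$ and each $v$. The hub $z_i$ and the new vertices of block $i$ have position $i$.

The minimum degree is $d$. The resistance across block $i$ is at most $1/M_i$. Hence $R_{\max}\le5$, and $R_{\max}\le3$ if $d=2$.

Fix $\omega\ge1$. Hubs and vertices $u$ have score $1$. In each block, half of the vertices $v$ have score $\omega$ and half have score $1/\omega$. Each clique shares the score of the vertex where it is glued. Put $\varepsilon=\sqrt{2\log n/k}$.

**Lemma 6.** *There are numbers $\gamma_k$, depending only on $k$ and $\omega$, with the following properties. If $\omega>1$, then $k\gamma_k$ has a positive limit. If $\omega=1$, then $k^2\gamma_k\to8/75$. For $k\ge C\log n$, with probability at least $1-C/\log n$,*
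$$\big|U_{xy}(\pi)-\gamma_k(\operatorname{pos}(y)-\operatorname{pos}(x))\big|\le C\varepsilon$$
*for all $x,y$ among the hubs and the vertices $u,v$.*

**Lemma 7.** *For $k\ge C\log n$, with probability at least $1-C/\log n$, we have $\operatorname{err}(\hat w^{\rm ML})\le C\varepsilon$.*

Both lemmas also hold for the *two-level necklace*. Here $d=2$, $\omega=1$, $L$ is even, and all scores at positions above $L/2$ are multiplied by $b$. This changes the law of the outcomes only in block $L/2+1$, which we call exceptional.

*Proof of Theorem 4.* Apply the two lemmas to the two-level necklace with every $M_i=L$. ∎

*Proof of Theorem 3.* Choose any integer $a\ge\log_2(d\ell)$, and set
$$\omega=\sqrt b,\qquad L=a\ell,\qquad M_i=2d\ell\cdot2^{\lfloor(i-1)/\ell\rfloor}.$$
Then $\sum_i1/M_i\le1$ and $2^a\le n\le C8^a$, so $L\ge c\ell\log n$. Lemma 6 gives
$$\operatorname{err}(\pi)\ge L\gamma_k-C\varepsilon\ge c\,\ell\log n/k$$
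in the stated range of $k$. Lemma 7 gives the bound for the MLE. It remains to show that $\xi\ge c/(d\ell)^2$.

Let $f(z_L)=0$. A gadget of block $i$, together with its cliques, has $O(d^2)$ edges and lies within distance two of $z_i$. Hence
$$\sum_xd_xf_x^2\le Cd^2\Big(\sum_iM_if(z_i)^2+\mathcal E(f)\Big).$$
Put $\phi_j=\sqrt{M_j}\,|f(z_j)-f(z_{j-1})|$. The paths $s,u,t$ show that $\sum_j\phi_j^2\le\mathcal E(f)$. Also
$$\sqrt{M_i}\,|f(z_i)|\le\sqrt2\sum_{j>i}2^{-(j-i)/(2\ell)}\phi_j.$$
Young's inequality gives $\sum_iM_if(z_i)^2\le C\ell^2\mathcal E(f)$. Therefore $1-\lambda_2(D^{-1}B)\ge c/(d\ell)^2$.

Finally, $1+\lambda_n(D^{-1}B)$ is the minimum over $f$ of $\sum_e(f_i+f_j)^2/\sum_e(f_i^2+f_j^2)$. On a four-edge gadget, this ratio is bounded below by a positive constant, because the gadget is connected and contains a triangle. On a clique it is at least $(d-1)/d$. These pieces partition $E$, so $1+\lambda_n(D^{-1}B)\ge c$. ∎

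In the two remaining proofs, $\mathcal A$ is the event that $|A_{ij}-p_{ij}|\le\varepsilon$ on every edge. Hoeffding's inequality gives $\mathbb P(\mathcal A)\ge1-n^{-2}$. On $\mathcal A$ all rates are positive, so both estimators exist and are unique.

#### 4.3.1. Proof of Lemma 6

*Reduction to one gadget.* Use the counts $N_{xy}=kA_{xy}$ as rates. Watched only at the hubs, the chain is a birth-and-death chain, and the restriction of $\pi$ is stationary for it. Excursions into cliques do not affect which hub is hit next. So in each block
$$\frac{\pi_s}{\pi_t}=\frac{\sum r^-}{\sum r^+},\tag{13}$$
where the sums run over gadgets, and $r^+$ and $r^-$ are the rates of passage through a gadget from $s$ to $t$ and from $t$ to $s$.

Solving for the hitting probabilities from $u$ and $v$ gives
$$r^+=\frac{N_{su}(N_{ut}N_v+N_{uv}N_{vt})}{\Delta},\qquad r^-=\frac{N_{us}(N_{tu}N_v+N_{tv}N_{vu})}{\Delta},$$
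where
$$N_v=N_{vu}+N_{vt},\qquad \Delta=(N_{us}+N_{ut})N_v+N_{uv}N_{vt}.$$
Set $r^\pm=0$ if $\Delta=0$, in which case the numerators vanish. Then $0\le r^\pm\le2k$ always.

*An exact formula for the bias.* Let $p=w_v/(1+w_v)$. The first terms of $r^+$ and $r^-$ have equal means. Indeed, exchanging the independent $\operatorname{Bin}(k,\frac12)$ variables $N_{us}$ and $N_{ut}$ preserves $\Delta$ and swaps $N_{su}N_{ut}$ with $N_{us}N_{tu}$.

For the second terms we use size-biasing. If $N\sim\operatorname{Bin}(k,\theta)$ and $N'\sim\operatorname{Bin}(k-1,\theta)$, then $\mathbb E[Ng(N)]=k\theta\,\mathbb Eg(N'+1)$. Take independent variables
$$S\sim\operatorname{Bin}(2k-1,\tfrac12),\qquad I\sim\operatorname{Bin}(k-1,p),\qquad T\sim\operatorname{Bin}(k-1,1-p),$$
and put $J=k-1-I$ and $W=I-J$. Size-biasing along the path $s,u,v,t$, or along its reverse, turns $\Delta$ into
$$\Delta_+=S(J+T+1)+(I+1)(T+1)\qquad\text{or}\qquad\Delta_-=(S+1)(J+T+1)+IT.$$
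In both cases the prefactor is $k^3p(1-p)/2$. Since $\Delta_+-\Delta_-=W$,
$$\mathbb Er^--\mathbb Er^+=\frac{k^3p(1-p)}2\,\mathbb E\frac{W}{\Delta_+\Delta_-}.\tag{14}$$

*Asymptotics.* We have $\Delta_\pm\ge1$, and binomial deviations of order $k$ are exponentially unlikely. So the limits below may be taken under the expectation.

As $k\to\infty$, we have $\Delta_\pm/k^2\to(1-p)(2+p)$ and $W/k\to2p-1$ in probability. Thus
$$\frac{\mathbb Er^\pm}k\to\frac{1+p}{2(2+p)},\qquad \mathbb Er^--\mathbb Er^+\to\vartheta(p):=\frac{p(2p-1)}{2(1-p)(2+p)^2}.$$
Let $\bar r^\pm$ be the sum of $\mathbb Er^\pm$ over one gadget of each of the two types, and define $\gamma_k=\log(\bar r^-/\bar r^+)$.

Suppose $\omega>1$, and let $p=\omega/(1+\omega)>1/2$. Then
$$\vartheta(p)+\vartheta(1-p)=\frac{2p-1}2\Big[\frac p{(1-p)(2+p)^2}-\frac{1-p}{p(3-p)^2}\Big]>0,$$
because $p(3-p)>(1-p)(2+p)$. So $k\gamma_k$ has a positive limit.

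Suppose $\omega=1$, so that $p=1/2$. Now $W$ is symmetric and independent of $(S,T)$. We can write
$$\Delta_\pm=\Theta-\tfrac12W(S-T\mp1),\qquad \Theta=S\big(T+\tfrac{k+1}2\big)+\tfrac{k+1}2(T+1).$$
The product $\Pi(W)=\Delta_+\Delta_-$ satisfies $\Pi(-W)-\Pi(W)=2\Theta W(S-T)$. Symmetrizing in $W$ and using $\mathbb EW^2=k-1$, we obtain
$$\mathbb E\frac W{\Pi(W)}=\mathbb E\frac{W^2\Theta(S-T)}{\Pi(W)\Pi(-W)}\sim\frac{k\cdot k/2}{(5k^2/4)^3}=\frac{32}{125k^4}.$$
By (14), $\mathbb Er^--\mathbb Er^+\sim4/(125k)$. Dividing by $\mathbb Er^+\sim3k/10$ gives $\gamma_k\sim8/(75k^2)$.

*Fluctuations.* The variable $r^\pm/k$ is a bounded function of four empirical frequencies, smooth near their means. So its variance is $O(1/k)$. In block $i$, write $\sum r^\pm=M_i\bar r^\pm(1+\zeta_i^\pm)$. For each sign, the $\zeta_i^\pm$ are independent and centered, with total variance at most $C/k$.

By the inequalities of Kolmogorov and Markov, with probability at least $1-C/\log n$,
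$$\max_i\Big|\sum_{j\le i}\zeta_j^\pm\Big|\le\varepsilon,\qquad \sum_j(\zeta_j^\pm)^2\le\varepsilon^2.$$
Intersect this event with $\mathcal A$. Taking logarithms in (13) and summing gives $|U_{z_0z_i}(\pi)-i\gamma_k|\le C\varepsilon$ for all $i$.

*Within a block.* On $\mathcal A$, each $r^\pm$ is within a factor $1+O(\varepsilon)$ of its value at $A_{ij}=p_{ij}$. Those values satisfy $w_sr^+=w_tr^-$, by reversibility. So $U_{st}(\pi)=O(\varepsilon)$.

Given $\pi_s$ and $\pi_t$, the balance equations at $u$ and $v$ form a nonsingular $2\times2$ system. Its coefficients are within a factor $1+O(\varepsilon)$ of their population values. Hence $U_{ut}(\pi)$ and $U_{vt}(\pi)$ are also $O(\varepsilon)$, which proves the lemma.

This last argument also applies to the exceptional block. For the two-level necklace, we omit that block from the sums above, at a cost of $O(\varepsilon+|\gamma_k|)=O(\varepsilon)$. ∎

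#### 4.3.2. Proof of Lemma 7

Condition on $\mathcal A$. The edges remain independent, and $\mathbb E(A_{ij}-p_{ij})^2\le1/(4k)$ still holds. Blocks and cliques are glued at cut vertices, so the likelihood is maximized separately on each of them. Let $\theta_x$ denote a candidate log-score minus $\log w_x$.

*Blocks.* For one gadget, let $y\in\mathbb R^4$ list the deviations $A_{ij}-p_{ij}$. Fix $\theta_s=0$ and $\theta_t=\tau$. Let $\Lambda(\tau,y)$ be the negative log-likelihood of the gadget, divided by $k$ and minimized over $\theta_u,\theta_v$. This function is convex in $\tau$.

At $y=0$, the loss is minimized at $(\tau,\theta_u,\theta_v)=0$, with positive definite Hessian. The implicit function theorem therefore gives, for $(\tau,y)$ in a fixed neighborhood of zero,
$$|\theta_u|+|\theta_v|\le C(|\tau|+\|y\|),\qquad \partial_\tau^2\Lambda\ge c,\qquad |\partial_\tau\Lambda(0,y)|\le C\|y\|.$$
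Hence the minimizer $\hat\tau_i$ for block $i$ satisfies
$$|\hat\tau_i|\le\frac C{M_i}\Big|\sum_{\text{gadgets}}\partial_\tau\Lambda(0,y)\Big|\le C\varepsilon,\tag{15}$$
and all errors within the block are $O(\varepsilon)$. This includes the exceptional block.

In any other block, reverse every outcome and exchange the gadgets of the two types. This preserves the conditional law of the data, and it corresponds to negating all log-score differences in the block. It therefore changes the signs of $\hat\tau_i$ and of the sum in (15), so both are centered.

The sum has independent terms, so (15) gives $\mathbb E\hat\tau_i^2\le C/(kM_i)$. By Kolmogorov's inequality, all partial sums of these $\hat\tau_i$ are at most $\varepsilon$ in absolute value, with probability at least $1-C/\log n$.

*Cliques.* Let $\sigma$ be the logistic function. The likelihood equations of a clique give
$$\Big|\sum_j\sigma(\theta_i-\theta_j)-\frac{d+1}2\Big|\le d\varepsilon$$
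for each of its vertices $i$, where $j$ runs over the whole clique. Subtract the equations for the largest and the smallest $\theta_i$, and let $g$ be the difference of these two values. Every $j$ contributes at least $\sigma(g/2)-1/2$. So $\sigma(g/2)-1/2\le2\varepsilon$, and $g\le C\varepsilon$.

Adding the errors along the hubs, within blocks and within cliques proves the lemma. ∎

## 5. Discussion

On slowly mixing graphs, the worst-case number of comparisons per pair that Rank Centrality needs for entrywise accuracy is of order $\log n/(d\sqrt\xi)$. This remains true on graphs of bounded resistance, where the obstruction is bias. Formula (14) locates its source. The walk can cross the edge $uv$ repeatedly and meets the same noisy outcomes each time. Parallel copies of a gadget average out the noise but leave this bias, and copies in series add it up.

Three questions remain open here. Theorem 3 proves sharpness when $d\sqrt\xi$ is small, and we do not claim that the second term of Theorem 1 is sharp when $\Gamma$ is large. For equal scores and bounded resistance, the bias we found is of order $k^{-2}$ per block, and we do not know whether some schedule achieves order $k^{-1}$. Finally, a symmetry cancels the bias of the MLE in our examples. They separate the two estimators, but do not decide how the MLE behaves on every graph of bounded resistance.
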